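# Gradient Complexity of First-Order Methods on Functions g(Ax) with an Unknown Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex quadratic function of $d$ variables can be minimized with $d+1$ gradients, however ill-conditioned it is. We ask what remains of this property for $f(x)=g(Ax)$, where $g$ is smooth and strongly convex with condition number $\kappa$, the matrix $A$ is unknown and has full column rank, and only $f$ and $\nabla f$ can be evaluated. One might expect $m$ bits of accuracy to cost about $d+\sqrt\kappa\,m$ evaluations. We show that a third term is necessary. For $\kappa$ above an absolute constant and $d\ge C\kappa^2\ln\kappa$, the optimal number of evaluations, randomized methods included, is
$$d+\sqrt{\kappa dm}+\sqrt\kappa\,m$$
up to a factor $O(\ln\kappa)$. Away from the two transitions between these terms, we determine it up to constants. In the middle regime it is of order $\sqrt{\kappa dm\ln\kappa}$.

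*Keywords:* First-order methods, Quadratic functions, Oracle complexity, Preconditioning

## 1. INTRODUCTION

Bousselmi et al. (2022, 2024) extended performance estimation to quadratic functions and to functions of the form $g(Ax)$, and used it to compare the worst case of the gradient method across classes. Their comparison is independent of the dimension and assumes bounds on the spectrum of $A$. For convex quadratics versus smooth convex functions, with step size $1/L$, the gap is a factor of at most $e$.

Quadratics have another advantage, which such a comparison does not measure: in dimension $d$, they can be minimized with $d+1$ gradients with no assumption on their spectrum. The class $g(Ax)$ contains the quadratics as its case $\kappa=1$, where $\kappa$ is the condition number of $g$. This suggests the following question. *How many gradients does it take to minimize $g(Ax)$ when nothing is known about $A$?*

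If $A$ were known, a change of variables and the method of Nesterov (1983) would divide the error by $2^m$ with $O(\sqrt\kappa\,m)$ gradients. If products with $A$ were available separately, $d$ of them would reveal $A$. The natural guess is therefore $d+\sqrt\kappa\,m$.

In this work, we show that this guess is false and find the correct order. For example, let $\kappa$ be large, $d\ge C\kappa^2\ln\kappa$ and $m=\lceil d/\sqrt\kappa\rceil$. The cost is $O(d)$ if $g$ is quadratic, and $O(d)$ if $A$ is known. If neither holds, it is of order $d\,\kappa^{1/4}\sqrt{\ln\kappa}$. Our main contribution is the lower bound, which we match with a deterministic method. Earlier bounds are discussed in Section 7.

## 2. PROBLEM STATEMENT

We write $\mathcal F_{\mu,L}$ for the $L$-smooth $\mu$-strongly convex functions, and $\|x\|_Q^2=x^TQx$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

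**Definition 1.** The class $\mathcal C_\kappa$ consists of the functions $f(x)=g(Ax)$ on $\mathbb R^d$, where $A$ has full column rank and $g\in\mathcal F_{\mu,\kappa\mu}$ for some $\mu>0$.

Equivalently, there is a matrix $Q\succ0$ such that, for all $x$ and $s$,
$$\tfrac12\|s\|_Q^2\le f(x+s)-f(x)-\nabla f(x)^Ts\le\tfrac\kappa2\|s\|_Q^2 .\tag{1}$$
Take $Q=\mu A^TA$ in one direction and $A=Q^{1/2}$ in the other. For $y=\nabla f(x+s)-\nabla f(x)$, strong convexity and cocoercivity give
$$\|s\|_Q^2\le s^Ty,\qquad \|y\|_{Q^{-1}}^2\le\kappa\,s^Ty.\tag{2}$$

**Definition 2.** Let $m\ge1$ be an integer. A *method* knows $d,\kappa,m$ and $x_0$, calls the oracle $x\mapsto(f(x),\nabla f(x))$ adaptively, and may be randomized. It *succeeds* if its output $\hat x$ satisfies
$$f(\hat x)-f^*\le2^{-m}\,(f(x_0)-f^*).$$
We denote by $T=T(d,\kappa,m)$ the smallest number of calls with which some method succeeds with probability at least $1/2$, for every $f\in\mathcal C_\kappa$ and every $x_0$.

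**Theorem 1.** Let $\kappa\ge1$, $M\ge16$ and $E=d\ln\kappa+2m$. A deterministic method using only gradients achieves
$$T\le d+1+\frac{6E}{\ln M}+33\sqrt{M\kappa mE}.$$

**Theorem 2.** There are absolute constants $c,C,\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.

(a) $T\ge d$.

(b) If $d\ge C\sqrt\kappa\ln\kappa$, then $T\ge c\sqrt\kappa\,m$.

(c) Let $d/\kappa\le m\le d$ and $\theta=1+\ln\min\{d/m,\ \kappa m/d\}$. If $d\ge C\min\{\kappa,\theta d/m\}^{3/2}\sqrt\kappa\ln\kappa$, then
$$T\ge c\sqrt{\theta\,\kappa\,d\,m}.$$

Parts (a) and (b) are bounds of a known type, proved here for completeness. The new bound is (c). Both dimension conditions hold when $d\ge C\kappa^2\ln\kappa$.

## 3. ANALYSIS OF A VARIABLE-METRIC METHOD

We restart the accelerated method of Nesterov (2005) in a metric $B$. The metric grows when a step meets too much curvature, and shrinks along the aggregated gradient at each restart. These rank-one changes are in the spirit of space dilation (Shor, 1985). The initialization resembles that of Betke and Henk (1993).

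Set $n=\lceil8\sqrt{M\kappa E/m}\rceil$, $\alpha_k=k/(2M)$ and $\sigma_k=\alpha_1+\dots+\alpha_k$. Then $\alpha_k^2\le\sigma_k/M$ and $\sigma_n\ge n^2/(4M)$.

*Initialization.* For $i=1,\dots,d$, choose $s_i\ne0$ orthogonal to $y_1,\dots,y_{i-1}$, and let $y_i=\nabla f(x_0+s_i)-\nabla f(x_0)$. Set $B=\sum_iy_iy_i^T/(s_i^Ty_i)$ and $u=x_0$.

*Round (performed $2m$ times).* Set $u_0=u$ and $G_0=0$. For $k=1,\dots,n$:

1. Compute
$$z=u-B^{-1}G_{k-1},\qquad w=\frac{\sigma_{k-1}u_{k-1}+\alpha_kz}{\sigma_k},\qquad s=-\frac{B^{-1}\nabla f(w)}M,$$
and $y=\nabla f(w+s)-\nabla f(w)$.
2. If $s^Ty>\frac M2\|s\|_B^2$, *reject*: add $yy^T/(s^Ty)$ to $B$ and return to step 1 with the same $k$.
3. Otherwise set $w_k=w$, $u_k=w+s$ and $G_k=G_{k-1}+\alpha_k\nabla f(w)$.

At the end of the round, set $u=u_n$. If $G_n\neq0$, subtract $G_nG_n^T/(2\|G_n\|_{B^{-1}}^2)$ from $B$. This keeps $B$ positive definite and halves its determinant.

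**Proof of Theorem 1.** We use the potential of Byrd and Nocedal (1989),
$$\Psi=\operatorname{tr}\tilde B-\ln\det\tilde B-d\ \ge0,\qquad\tilde B=(\kappa Q)^{-1}B.$$

*Initial value.* Let $\hat S$ and $\hat Y$ have columns $s_i/\sqrt{s_i^Ty_i}$ and $y_i/\sqrt{s_i^Ty_i}$. By (2), $\operatorname{tr}\tilde B\le d$. By (2) and Hadamard's inequality, $\det(\hat S^TQ\hat S)\le1$. Since $\hat Y^T\hat S$ is triangular with unit diagonal, $\det(Q^{-1}B)=1/\det(\hat S^TQ\hat S)\ge1$. Hence $\Psi\le d\ln\kappa$.

*Rejections.* A rejection increases $\operatorname{tr}\tilde B$ by at most $1$, by (2). It multiplies the determinant by
$$1+\frac{\|y\|_{B^{-1}}^2}{s^Ty}\ge1+\frac{s^Ty}{\|s\|_B^2}>\frac M2.$$
Thus $\Psi$ decreases by at least $\ln(M/2)-1\ge\frac13\ln M$.

*An invariant.* Let $\ell_k(x)=\sum_{i\le k}\alpha_i[f(w_i)+\nabla f(w_i)^T(x-w_i)]$, so that $\ell_k\le\sigma_kf$. Within a round,
$$\sigma_kf(u_k)\le\ell_k(u)-\tfrac12\|G_k\|_{B^{-1}}^2.\tag{3}$$
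This holds for $k=0$ and is preserved when $B$ increases. In an accepted step, with $v=\nabla f(w)$, the right-hand side changes by
$$\alpha_k[f(w)+v^T(z-w)]-\tfrac12\alpha_k^2\|v\|_{B^{-1}}^2.$$
Since $f(u_{k-1})\ge f(w)+v^T(u_{k-1}-w)$, its new value is at least $\sigma_k[f(w)-\|v\|_{B^{-1}}^2/(2M)]$. Convexity and the acceptance test give
$$f(u_k)\le f(w)+v^Ts+s^Ty\le f(w)-\|v\|_{B^{-1}}^2/(2M),$$
which proves (3). In particular $f(u_n)\le f(u)$.

*Bad rounds.* Let $\Delta=f(u)-f^*$, and call the round *bad* if $f(u_n)-f^*>\Delta/2$. Put $\bar v=G_n/\sigma_n$. In a bad round, (3) gives
$$\|\bar v\|_{B^{-1}}^2\le\frac{\Delta}{\sigma_n},\qquad \bar v^T(u-x^*)=\frac{\ell_n(u)-\ell_n(x^*)}{\sigma_n}>\frac\Delta2.$$
As $\|u-x^*\|_Q^2\le2\Delta$ by (1), we get $\|\bar v\|_{Q^{-1}}^2\ge\Delta/8$. The final update of a bad round therefore decreases $\operatorname{tr}\tilde B$ by at least $\sigma_n/(16\kappa)\ge E/m$.

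*Counting.* No final update increases the trace, and each adds at most $\ln2$ to $-\ln\det\tilde B$. After $r$ rejections and $b$ bad rounds, we thus have
$$0\le\Psi\le E-bE/m-\tfrac r3\ln M.$$
Hence $r\le3E/\ln M$ and $b\le m$. At least $m$ rounds halve the error, so the method succeeds. It uses $d+1+2(2mn+r)$ gradients, which is within the stated bound. ∎

## 4. HARD QUADRATIC FUNCTIONS

We use Wishart matrices, following Braverman et al. (2020). Let $W$ be an $n\times n$ Wishart matrix with identity scale and $\nu>n-1$ degrees of freedom, where $\nu$ need not be an integer. A procedure adaptively chooses vectors $v_1,v_2,\dots$, which we may take orthonormal, and observes the products $Wv_t$. With $V=(v_1\cdots v_t)$, set
$$W_t=W-WV(V^TWV)^{-1}V^TW,\qquad r_t=W_tW^{-1}e_1.$$
Both $W-W_t$ and $r_t$ are known after $t$ answers. The vector $r_t$ is the residual $e_1-Wx$ at the point of $\operatorname{range}V$ closest to $W^{-1}e_1$ in the norm $\|\cdot\|_W$.

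The Schur complement of a diagonal entry of such a matrix is Wishart with one degree of freedom fewer, and is independent of the corresponding column (Muirhead, 1982, Theorem 3.2.10). By induction, given the first $t$ answers, $W_t$ is Wishart on $(\operatorname{range}V)^\perp$ with $\nu-t$ degrees of freedom. Thus $W_tv_{t+1}=\omega_t^2v_{t+1}+\omega_t\xi_t$, where $\omega_t^2\sim\chi^2_{\nu-t}$ and $\xi_t$ is an independent standard Gaussian vector in the remaining $n-t-1$ dimensions. Write $r_t=\beta_tv_{t+1}+r_t'$ with $r'_t\perp v_{t+1}$. One elimination step gives
$$r_{t+1}=r_t'-\beta_t\xi_t/\omega_t.\tag{4}$$

**Lemma 3.** Let $n\ge20$, $2\le p\le n$ and $0\le k\le n-2$ be integers. There is a random $n\times n$ matrix $H\succ0$ whose eigenvalues $\lambda_1\le\dots\le\lambda_n$ always satisfy
$$\lambda_n\le1,\quad\lambda_1\ge\frac{p^2}{C_0n^2},\quad\lambda_{k+1}\ge\frac{(p+k)^2}{C_0n^2},\quad\operatorname{tr}H^{-1}\le\frac{C_0n^2}p,\tag{5}$$
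and which has the following property. If a procedure adaptively chooses $\lfloor n/2\rfloor$ points $x_i$ and observes $Hx_i$, then the probability that some $x_i$ lies within $\eta:=e^{-p-7}$ of $H^{-1}e_1$ is at most $1/20$.

**Proof.** For a standard Gaussian $l\times(l+q)$ matrix $G$ with $l,q\ge2$, Halko et al. (2011, Propositions 10.1 and 10.2) give
$$\mathbb E\|G\|\le\sqrt l+\sqrt{l+q},\qquad\mathbb E\|G^\dagger\|\le\frac{e\sqrt{l+q}}q,\qquad\mathbb E\|G^\dagger\|_F^2=\frac l{q-1}.$$
Let $W=GG^T$ with $G$ of size $n\times(n+p)$. Apply the three estimates to $G$, and the second also to its first $n-k$ rows. By Markov's inequality with factor $8$ and eigenvalue interlacing, $W/(576n)$ satisfies (5) with probability at least $1/2$, for a suitable $C_0\geq1$. Let $H$ be $W/(576n)$ conditioned on this event.

For a standard Gaussian $\xi\in\mathbb R^q$ with $q\ge5$, integrating the Laplace transform of $\|a+\sigma\xi\|^2$ gives
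$$\mathbb E\|a+\sigma\xi\|^{-2}=\int_0^{1/(2\sigma^2)}(1-2\sigma^2\tau)^{q/2-2}e^{-\tau\|a\|^2}d\tau\le\frac1{\|a\|^2+(q-4)\sigma^2}.$$
Apply this to (4) under the unconditioned law, with $\nu=n+p$. The resulting bound is concave in $\omega_t^2$. For $t\le n/2$, Jensen's inequality yields
$$\mathbb E\big[\|r_{t+1}\|^{-2}\mid\text{past}\big]\le\frac{n+p-t}{n-t-5}\,\|r_t\|^{-2}\le e^{4(p+5)/n}\|r_t\|^{-2}.$$
At $t=\lfloor n/2\rfloor$ we obtain $\mathbb E\|r_t\|^{-2}\le e^{2p+10}$, so $\mathbb P(\|r_t\|\le\eta)\le e^{-4}$. After conditioning, this probability is at most $2e^{-4}<1/20$.

Finally, since $H\preceq I$, every $x$ in the span of the queries satisfies
$$\|x-H^{-1}e_1\|\ge\|x-H^{-1}e_1\|_H\ge\|r_t\|_{H^{-1}}\ge\|r_t\|.\qquad∎$$

**Proof of Theorem 2(a).** Take $n=d$, $\nu=d-1+\epsilon$ with $0<\epsilon<1$, $f(x)=\frac12x^TWx-e_1^Tx$ and $x_0=0$. One product with $W$ simulates one oracle call. After $d-1$ products, $W_{d-1}=\sigma v_dv_d^T$, where $\sigma\sim\chi^2_\epsilon$ is independent of the answers.

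Let $r=v_d^Tr_{d-1}$, $\tau=v_d^T\hat x$ and $D=\frac12\sum_{t\le d-2}\beta_t^2/\omega_t^2$. Minimizing over the explored subspace gives
$$f(\hat x)\ge-D+\tfrac12\sigma\tau^2-r\tau,\qquad f^*=-D-r^2/(2\sigma).$$
Success implies $f(\hat x)\le f^*/2$, and hence $(\sigma\tau/r-1)^2\le\frac12+\sigma D/r^2$.

For fixed $d$ and $t\le d-2$, the variable $\omega_t$ and the coordinates of $\xi_t$ are independent, with densities bounded uniformly in $\epsilon$. By (4), the ratios $\|r_t\|/\|r_{t+1}\|$ and $1/\omega_t$ are bounded in probability, uniformly over $\epsilon$ and over methods. The same then holds for $D/r^2$.

As $\epsilon\to0$, $\sigma\to0$ in probability. Outside an event of vanishing probability, success therefore requires $\sigma\tau/r\in[0.1,2]$. This event also has vanishing probability, because $\tau/r$ is independent of $\sigma$ and the density of $\ln\sigma$ tends uniformly to zero. So $d-1$ calls do not suffice. ∎

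## 5. NESTING QUADRATIC FUNCTIONS

A single quadratic cannot cost more than $d+1$ calls. We therefore hide each quadratic near the minimizer of the previous one. Nested hard instances go back to Nemirovsky and Yudin (1983). Here the Hessian must also be controlled in the matrix order, which the next lemma does. Let $[I,S]$ denote the segment of matrices joining $I$ and $S$.

**Lemma 4.** Let $p\ge2$ and $R=e^{C_1p}$, with $C_1$ large enough. Let $e^{-p}I\preceq S\preceq e^pI$, $\|b\|\le e^p$ and $w=S^{-1}b$. Then $\|w\|+1\le R$ and $1/R\le\eta$, and there is a $C^\infty$ function $\varphi$ on $\mathbb R^d$ such that:

(i) $\varphi(x)=\frac12\|x\|^2$ for $\|x\|\ge R$;

(ii) $\varphi(x)=\frac12\|x-w\|^2+\text{const}$ for $\|x-w\|\le1/R$;

(iii) for each $x$, some $P\in[I,S]$ satisfies $\frac12P\preceq\nabla^2\varphi(x)\preceq\frac32P$;

(iv) for $\|x-w\|>\eta$, the pair $(\varphi(x),\nabla\varphi(x))$ is a fixed function of $(x,Sx,b)$.

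**Proof.** Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Let $P\succ0$ and $h(x)=\frac12x^TDx-b'^Tx$, with $\pm D\preceq c_1P$ and $\|b'\|_{P^{-1}}\le c_1r$. If $c_1<\frac12$ is a small absolute constant, the Hessian of
$$\chi(\|x\|_P^2/r^2)\,h(x)\tag{6}$$
lies between $-P/2$ and $P/2$. Indeed, rescaling reduces this to the product rule with $P=I$ and $r=1$. The function (6) equals $h$ for $\|x\|_P\le r/2$ and vanishes for $\|x\|_P\ge r$.

Consider the matrices $(I+tS)/(1+t)$. Let $t$ take the value $0$, then the values of a geometric sequence of ratio $1+c_1$ from $c_1e^{-p}$ until it exceeds $e^p/c_1$, and then $\infty$. This gives commuting matrices $P_0=I,\dots,P_q=S$ in $[I,S]$, with $q=O(p)$. Corresponding eigenvalues of consecutive matrices differ by a factor of at most $1+c_1$.

For $i=0,\dots,q-1$, add (6) with $P=P_i$, $D=P_{i+1}-P_i$, $b'=0$ and $r=4^{-i}r_0$. Each term is supported where the previous one equals its polynomial $h$. This *passage* turns $\frac12\|x\|^2$ into $\frac12\|x\|_S^2$ on $\{\|x\|_S\le4^{-q}r_0\}$ and respects (iii). It can also be run from $S$ to $I$.

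Starting from $\frac12\|x\|^2$, perform three operations.

1. Pass from $I$ to $S$ with $r_0=R$.
2. Add (6) with $P=S$, $D=0$, $b'=b$ and $r=4^{-q}R$. The function becomes $\frac12\|x-w\|_S^2+\text{const}$ on $\{\|x\|_S\le r/2\}$.
3. Pass from $S$ to $I$ around the center $w$, with $r_0=e^{-p}\eta$.

Both $\|w\|$ and $\|w\|_S=\|b\|_{S^{-1}}$ are at most $e^{2p}$. Choose $C_1$ so that $e^{2p}+1\le c_14^{-q}R$ and $1/R\le4^{-q}e^{-p}\eta$. Then each operation takes place where the previous one is complete, and (i)–(iii) follow. Operation 3 is supported in $\{\|x-w\|\le\eta\}$, and the other two involve $S$ only through $x^TSx$. This gives (iv). ∎

We now nest $J$ such functions. For $j=1,\dots,J$, let $U_j\in\mathbb R^{d\times n}$ have orthonormal columns. Let $H_j$ be a copy of $H$, independent of $U_1,H_1,\dots,U_{j-1},H_{j-1},U_j$. Given deterministic numbers $0<a_j\le e^p$, set
$$S_j=I+U_j(a_jH_j-I)U_j^T,\qquad b_j=a_jU_je_1,\qquad w_j=U_jH_j^{-1}e_1.$$
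Assume $S_j\succeq e^{-p}I$, and let $\varphi_j$ be given by Lemma 4.

Put $\psi_j=\varphi_j-\frac12\|\cdot\|^2$, $\rho_j=R^{-2(j-1)}$, $z_1=0$ and $z_{j+1}=z_j+\rho_jw_j$. Define
$$F_j(x)=\tfrac12\|x\|^2+\sum_{i\le j}\rho_i^2\,\psi_i\!\Big(\frac{x-z_i}{\rho_i}\Big),\qquad F=F_J.$$
Let $\mathcal B_j$ be the closed ball with center $z_j$ and radius $R\rho_j$. By Lemma 4, these balls are nested, $F_{j-1}=\frac12\|x-z_j\|^2+\text{const}$ on $\mathcal B_j$, and $F=F_{j-1}$ outside $\mathcal B_j$. Consequently, for every $x$,
$$\tfrac12P\preceq\nabla^2F(x)\preceq\tfrac32P\quad\text{for some }j\text{ and some }P\in[I,S_j].\tag{7}$$

**Lemma 5.** Fix $x_0$ with $\|x_0\|=R$. There is $C_2\ge1$ such that, if $m\ge C_2pJ$, any method making at most $Jn/5$ calls succeeds on $F$ with probability at most $1/10$.

**Proof.** The minimizer of $F$ is $z_{J+1}$. By convexity, $F(x_0)-F^*\le2R^2$, and $F-F^*>\frac12R^{2-4J}$ outside $\mathcal B_{J+1}$. For $C_2$ large, success thus requires $\hat x\in\mathcal B_{J+1}$.

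Count $\hat x$ as one last query, and let $\tau_j$ be the index of the first query in $\mathcal B_j$. Call stage $j$ *short* if $\tau_j<\infty$ and $\tau_{j+1}<\tau_j+\lfloor n/2\rfloor$.

Condition on the method's random seed and on $U_1,H_1,\dots,U_j$. Answers before $\tau_j$ come from $F_{j-1}$ and do not depend on $H_j$. From $\tau_j$ on, write $x'=(x-z_j)/\rho_j$ for each query $x$. As long as $\|x'-w_j\|>\eta$, the query is outside $\mathcal B_{j+1}$, and by (iv) its answer can be computed from the single product $H_jU_j^Tx'$.

In a short stage, this simulation reaches a point with $\|x'-w_j\|\le\eta$ within $\lfloor n/2\rfloor$ queries. That point satisfies $\|U_j^Tx'-H_j^{-1}e_1\|\le\eta$. By Lemma 3, each stage is therefore short with probability at most $1/20$.

By Markov's inequality, at least half of the stages are short with probability at most $1/10$. Otherwise, reaching $\mathcal B_{J+1}$ takes more than $\frac J2\lfloor n/2\rfloor\ge Jn/5$ calls. ∎

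## 6. ONE MATRIX FOR ALL STAGES

It remains to write $F$ as $g(Ax)$ with a single matrix $A$. The idea is to give each stage a condition number of about $\kappa\Lambda$, with $\Lambda\ge1$. The matrix $A$ absorbs the factor $\Lambda$ by being small on the few flat directions of each stage. This requires those directions to be almost orthogonal to the subspaces of all other stages. Later stages will avoid them exactly, and earlier stages will nearly avoid them by randomness. Letting $a_j$ grow slowly makes room for more stages, which produces the factor $\theta$.

Let $\bar\kappa=\kappa/18$ and $p=\lceil\ln\bar\kappa\rceil+1$. Take $\Gamma,\Lambda\ge1$ with
$$\Gamma^2\le\Lambda,\qquad\Gamma\Lambda\le\bar\kappa,\tag{8}$$
and set
$$n=\Big\lfloor p\sqrt{\bar\kappa\Lambda/C_0}\Big\rfloor,\qquad k=\big\lfloor2p\sqrt{\Gamma\Lambda}\big\rfloor,\qquad\delta=\frac{8p\Lambda}d,$$
$$J=\Big\lfloor\frac{1+\ln\Gamma}\delta\Big\rfloor,\qquad a_j=\bar\kappa e^{-\delta(J-j)}.$$
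Since $\Gamma^3\le\bar\kappa$, the hypotheses of Lemma 3 hold when $\kappa_0$ is large. Assume $d\ge C_3\Lambda n$ with $C_3$ large. Then $\delta\le1$ and $n\le d/2$, and
$$\frac{1+\ln\Gamma}{2\delta}\le J\le\frac d\Lambda,\qquad a_j\ge\frac{\bar\kappa}{e\Gamma},\qquad Jk\le\frac d4\cdot\frac{1+\ln\Gamma}{\sqrt\Gamma}\le\frac d2.\tag{9}$$

Define the *flat space* $\mathcal V_j$ as the image under $U_j$ of the span of the eigenvectors of $H_j$ for its $k$ smallest eigenvalues. Draw $U_j$ uniformly among the isometries from $\mathbb R^n$ into $\mathcal Z_j=(\mathcal V_1+\dots+\mathcal V_{j-1})^\perp$. By (9), $d_j:=\dim\mathcal Z_j\ge d/2$.

Let $X_j$ equal $S_j^{-1}$ on $\mathcal V_j$ and $0$ on $\mathcal V_j^\perp$. By (5) and (9), $a_j\lambda_{k+1}(H_j)\ge4/e>1$. Hence
$$S_j^{-1}\preceq I+X_j,\qquad\|X_j\|\le\frac{\bar\kappa\Lambda}{a_j}\le e\bar\kappa,\qquad\operatorname{tr}X_j\le\frac{p\bar\kappa\Lambda}{a_j}.\tag{10}$$
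The eigenvalues of $S_j$ are at least $1/(e\bar\kappa)\ge e^{-p}$, as Section 5 requires.

**Lemma 6.** With probability at least $1/2$, $F\in\mathcal C_\kappa$.

**Proof.** Let $Y_j=\sum_{i>j}U_j^TX_iU_j$. We first show that, with probability at least $1/2$,
$$\|Y_j\|\le2\bar\kappa/a_j\quad\text{for all }j.\tag{11}$$

Fix $j$ and a unit vector $v\in\mathbb R^n$, and put $u=U_jv$. For $i>j$, condition on all stages before $i$ and on $H_i$. Let $\mu_l$ be the nonzero eigenvalues of $X_i$. Then $u^TX_iu$ has the law of $\sum_l\mu_l\zeta_l^2$ times a factor at most $1$, where $\zeta$ is uniform on the unit sphere of $\mathbb R^{d_i}$. That factor is the squared norm of the projection of $u$ on $\mathcal Z_i$.

Take $s=da_j/(8\bar\kappa\Lambda)$. By (10) and $a_i\ge a_j$, we have $2s\mu_l/d_i\le1/2$. A standard Gaussian vector in $\mathbb R^{d_i}$ is $\zeta$ times an independent radius of mean square $d_i$. Jensen's inequality therefore bounds the conditional expectation:
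$$\mathbb E\,e^{s\,u^TX_iu}\le\prod_l\Big(1-\frac{2s\mu_l}{d_i}\Big)^{-1/2}\le\exp\Big(\frac{4sp\bar\kappa\Lambda}{d\,a_i}\Big).$$
Since $\sum_{i>j}1/a_i\le1/(\delta a_j)$, iterating gives $\mathbb E\,e^{s\,v^TY_jv}\le e^{s\bar\kappa/(2a_j)}$. Thus
$$\mathbb P\big(v^TY_jv\ge\bar\kappa/a_j\big)\le e^{-d/(16\Lambda)}.$$
The unit sphere of $\mathbb R^n$ has a $\frac14$-net of at most $9^n$ points, and $\|Y_j\|$ is at most twice the maximum of $v^TY_jv$ on this net. So (11) fails with probability at most $(d/\Lambda)\,9^ne^{-d/(16\Lambda)}$. This is below $1/2$ because $d/\Lambda\ge C_3n$.

Now assume (11), and define
$$X=I+\sum_jX_j,\qquad Q=X^{-1}.$$
By (10), $Q\preceq I$ and $Q\preceq S_j$ for every $j$. The flat spaces are mutually orthogonal, so $\|X\|\le1+e\bar\kappa$ and $I\preceq6\bar\kappa Q$.

Fix $j$ and let $X'=X-X_j$. Since $X_iU_j=0$ for $i<j$, we have $U_j^TX'U_j=I+Y_j$. Using $S_j\preceq I+a_jU_jU_j^T$, we obtain
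$$\begin{aligned}\lambda_{\max}(S_jX)&\le\lambda_{\max}(S_jX_j)+\|X'\|+a_j\|I+Y_j\|\\&\le1+(1+e\bar\kappa)+3\bar\kappa\le6\bar\kappa.\end{aligned}$$
Thus $S_j\preceq6\bar\kappa Q$. By (7), $\frac12Q\preceq\nabla^2F\preceq9\bar\kappa Q$ everywhere, which gives (1) for the matrix $Q/2$. ∎

**Proof of Theorem 2(c).** If $\kappa m/d\le(18C_2)^2$, the claimed bound is $O(d)$ and follows from (a). Otherwise, take
$$\Gamma=\min\{d/m,\ \kappa m/d\}^{1/4},\qquad\theta'=1+\ln\Gamma\in[\theta/4,\theta],\qquad\Lambda=C_2\theta'd/m.$$
Then $\Lambda\ge\Gamma^4$. Since $\theta'\le\Gamma$, we also have $\Gamma\Lambda\le C_2\kappa(\kappa m/d)^{-1/2}\le\bar\kappa$. So (8) holds. Moreover $\Lambda\le\min\{\kappa,C_2\theta d/m\}$, so the assumption on $d$ gives $d\ge C_3\Lambda n$. Finally, $C_2pJ\le C_2\theta'd/(8\Lambda)\le m$.

By Lemma 6, a method that meets the requirement of Definition 2 succeeds on $F$ with probability at least $1/4$. By Lemma 5 and (9),
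$$T>\frac{Jn}5\ge c'\,\frac{\theta'd}{p\Lambda}\;p\sqrt{\kappa\Lambda}\ge c\sqrt{\theta\kappa dm}.\qquad∎$$

**Proof of Theorem 2(b).** Use Section 5 with $n=\lfloor p\sqrt{\bar\kappa/C_0}\rfloor\le d$, $k=0$, $a_j=\bar\kappa$, fixed matrices $U_j$, and $J=\lfloor m/(C_2p)\rfloor$. Then $I\preceq S_j\preceq\bar\kappa I$, so $F\in\mathcal C_\kappa$ by (7). If $J\ge1$, Lemma 5 gives $T>Jn/5\ge c\sqrt\kappa\,m$. If $J=0$, then $\sqrt\kappa\,m=O(d)$ and (a) applies. ∎

## 7. RELATION BETWEEN THE UPPER AND LOWER BOUNDS

**Corollary 7.** Let $\kappa\ge\kappa_0$, $d\ge C\kappa^2\ln\kappa$ and $\Phi=d+\sqrt{\kappa dm}+\sqrt\kappa\,m$. For every $m\ge1$,
$$c\,\Phi\le T\le C\,\Phi\ln\kappa.$$
For each $\gamma\in(0,\frac12)$, up to factors depending only on $\gamma$,
$$T\asymp\begin{cases}d&\text{if }m\le d\kappa^{-1-\gamma},\\ \sqrt{\kappa dm\ln\kappa}&\text{if }d\kappa^{-1+\gamma}\le m\le d\kappa^{-\gamma},\\ \sqrt\kappa\,m&\text{if }m\ge d\ln\kappa.\end{cases}$$

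**Proof.** The three terms of $\Phi$ dominate for $m\le d/\kappa$, for $d/\kappa\le m\le d$ and for $m\ge d$, respectively. The lower bounds thus follow from Theorem 2, since $\theta\ge\gamma\ln\kappa$ in the middle case.

For the upper bounds, apply Theorem 1 with $M=16\kappa^{\gamma/2}$ in the first case, and with $M=16$ for all other claims. In the middle case, the term $d\ln\kappa$ is absorbed because $\kappa m/d\ge\kappa^\gamma\ge\gamma\ln\kappa$. ∎

The corollary implies a trade-off between linear rate and start-up cost. Under its assumptions, with $C$ large enough, suppose that $T\le\alpha m+\beta$ for all $m$, where $\alpha\le\kappa$. Taking $m=\lfloor c^2\kappa d/(4\alpha^2)\rfloor\geq1$ in $T\ge c\sqrt{\kappa dm}$ gives
$$\alpha\beta=\Omega(\kappa d).\tag{12}$$
Conversely, Theorem 1 and the arithmetic-geometric mean inequality give $\alpha\beta=O(\kappa d\ln\kappa)$ for every $\alpha\in[C\sqrt\kappa,\kappa]$. The accelerated rate $\alpha=O(\sqrt\kappa)$ therefore forces a start-up cost of $\Omega(d\sqrt\kappa)$. A start-up cost of $O(d)$ rules out acceleration.

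The closest upper bound that we know of is that of Jin et al. (2024, Theorem 4.1) for BFGS with a line search. By affine invariance, it gives $O(\Psi+\kappa m)$ iterations on twice differentiable functions of $\mathcal C_\kappa$, where $\Psi$ is the initial potential. With our initialization this is $O(d\ln\kappa+\kappa m)$. Theorem 1 is never worse in order, and improves on it by a factor growing up to $\sqrt\kappa$. By (12), the term $\kappa m$ cannot be improved by more than a factor $O(\ln\kappa)$ unless the term $d\ln\kappa$ grows.

Kunstner et al. (2023) and Gao et al. (2024) also compete with the best preconditioner in a family, at non-accelerated rates. The accelerated quasi-Newton method of Jiang and Mokhtari (2023) assumes a Lipschitz Hessian, which we do not.

For randomized methods, Braverman et al. (2020) proved lower bounds of order $d$ on quadratics. Dereziński et al. (2026) and Shamir (2026) proved bounds of order $\sqrt\kappa\,m$ in high dimension. Complexity across dimensions with a known metric is studied in arXiv:2612.37288, which also uses nested perturbations. Neither quadratic instances nor instances with a known metric can give a lower bound above $O(d+\sqrt\kappa\,m)$. To our knowledge, Theorem 2(c) is the first to exceed this level on $\mathcal C_\kappa$.

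## 8. CONCLUSION

On the class $g(Ax)$, the cost of not knowing $A$ and the cost of a non-quadratic $g$ do not simply add. For large $\kappa$ and $d\ge C\kappa^2\ln\kappa$, a third regime separates finite termination from the accelerated rate. In it, the best achievable number of correct bits grows quadratically with the number of gradients. Extreme conditioning is not the cause: the matrices $A=Q^{1/2}$ of Lemma 6 are symmetric positive definite, with condition number at most $\sqrt\kappa$.

Two questions remain open. We have not determined the exact logarithmic factor near $m=d/\kappa$ and $m=d$. For $d$ below $\kappa^2\ln\kappa$, Theorem 2(c) covers only part of the middle regime, and we do not know the complexity in the rest of it.
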